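# The limits of local stability for Dual congestion control schemes with many delays

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the local stability conditions of the Proportionally fair, TCP fair and Delay dual algorithms can be relaxed when $n$ users with constant round-trip times share one link. For two Proportionally fair users, the condition of Abuthahir and Raina shows that the product of gain, capacity and shortest round-trip time must be below $\pi/2$, as it must for one user. For $n$ users, we prove that it must be below $n\pi/2$, and we construct delays showing that this bound is asymptotically sharp.

The construction also decides which systems can be stabilized by admitting more users, with suitably chosen delays, while the gain, the equilibrium price and the shortest delay stay fixed. This is always possible for TCP fairness and the Delay dual. For Proportional fairness, it is possible exactly when the fastest user would be stable alone at that price.

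Finally, we require stability at all smaller gains too. The largest normalized gain then has order $\sqrt n$ for TCP fairness, and order between $n/\log^3 n$ and $n$ for Proportional fairness. For the Delay dual, it is unbounded already with two users.

## 1. Introduction

Delay limits how strongly a feedback loop can react. In the Internet, one congestion signal reaches many users after many different delays, so the limit depends on the whole collection of round-trip times. We examine this dependence for the Dual algorithms [1, 2], in which a link sets a price and each user responds through a demand function.

Raina [3] analyzed these algorithms with one delay, and Abuthahir and Raina [4] with two. The latter give an exact stability condition for Proportional fairness, and sufficient conditions for TCP fairness and the Delay dual. They find that these conditions do not single out a notion of fairness, and they point to multiple delays as a direction for further work.

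For many delays, Krisztin [5] showed that stability holds whenever total gain times mean delay is below $\pi/2$. Bernard and Crauste [6] extended this to equations with an undelayed term. These results identify the *least* stable arrangement of delays. To know how far any stability condition can be improved, one needs the *most* stable arrangement.

The closest work that we know on that question is by Dmitrishin and Khamitova [7], who optimize delayed feedback in discrete time using Fejér polynomials. Their coefficients are design variables, whereas here the fairness criterion prescribes each user's coefficient. It is also known that distributed delays can restore stability after it has been lost [8].

We prove necessary conditions for stability with any number of users, and construct examples that match them. For Proportional fairness, the match includes the leading constant, $\pi/2$ per user. We then bound the first Hopf threshold, and find that its largest possible value grows differently under the three notions of fairness. All the results concern local stability at a single link.

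Section 2 gives the models. Section 3 treats the largest stable gain, and Section 4 the first Hopf threshold. Section 5 summarizes. The general results on delay equations are proved in the Appendix.

## 2. Models

### 2.1 Many delay models

Consider $n$ users, with round-trip times $\tau_r>0$, at a link of capacity $C$. While it is positive, the price obeys

$$\dot p(t)=\eta\kappa\,p(t)^m\Big(\sum_{r=1}^n\mathcal D_r\big(p(t-\tau_r)\big)-C\Big).$$

As in [4], $\kappa>0$ is the gain and $\eta>0$ is a bifurcation parameter. There is a unique equilibrium $p^*>0$, provided that $C<nD_{\max}$ for the Delay dual. Choosing $C$ is equivalent to choosing $p^*$.

The linearization is $\dot u(t)=-\sum_r a_ru(t-\tau_r)$, where $a_r=a(\tau_r)$ is given in Table 1.

**Table 1.** The three algorithms.

| Algorithm | $m$ | $\mathcal D_r(p)$ | $a(\tau)$ | Normalized gain $\Gamma$ |
|---|---|---|---|---|
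| Proportional fairness | 1 | $1/p$ | $\eta\kappa/p^*$ | $\eta\kappa C\tau_{\min}$ |
| TCP fairness | 1 | $1/(\tau_r\sqrt p)$ | $\eta\kappa/(2\tau\sqrt{p^*})$ | $\eta\kappa C\tau_{\min}/2$ |
| Delay dual | 0 | $D_{\max}e^{-\alpha_sp/\tau_r}$ | $\eta\kappa\alpha_sD_{\max}e^{-\alpha_sp^*/\tau}/\tau$ | $\eta\kappa C\alpha_s$ |

Write

$$K(\lambda)=\sum_ra_re^{-\lambda\tau_r},\quad \Delta(\lambda)=\lambda+K(\lambda),\quad A=\sum_ra_r,\quad \overline T=\frac1A\sum_ra_r\tau_r .$$

We call the system, or $\Delta$, *stable* if $\Delta$ has no zero with $\operatorname{Re}\lambda\ge0$. The equilibrium is then locally exponentially stable [9].

For the two Fair duals $\Gamma=A\tau_{\min}$, and for the Delay dual $\Gamma=A\overline T$. In all proofs we rescale time so that $\tau_{\min}=1$. The letters $c,c'$ denote positive constants that may change from line to line.

### 2.2 Single and two delay models

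With a single delay, stability is equivalent to $\Gamma<\pi/2$ [3]. For two Proportionally fair users, the exact condition in [4], which rests on a theorem of Stépán [10], can be written as

$$\Gamma<\frac{\vartheta}{\sin\vartheta},\qquad \vartheta=\frac{\pi\tau_{\min}}{\tau_1+\tau_2}\le\frac\pi2 .$$

Thus no choice of the second delay allows $\Gamma$ to reach $\pi/2$.

## 3. Local stability analysis

For each algorithm, let $G(n)$ be the supremum of $\Gamma$ over all stable systems with $n$ users. No sufficient condition, however much it uses about the delays, can certify a larger gain.

An *extension* of a system is obtained by admitting further users, with delays at least $\tau_{\min}$, and raising $C$ by their demand at the price $p^*$. All other parameters stay fixed. Hence $p^*$, the function $a(\tau)$ and the equilibrium rates of the original users do not change.

### 3.1 Proportional fairness

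**Theorem 1.** *A Proportionally fair system has a stable extension if and only if*

$$\frac{\eta\kappa\,\tau_{\min}}{p^*}<\frac\pi2. \tag{1}$$

*In that case, it has one with exactly $n$ users for every sufficiently large $n$. Moreover,*

$$G(n)\le\frac{\pi n}{2}\qquad\text{and}\qquad\lim_{n\to\infty}\frac{G(n)}n=\frac\pi2 .$$

*Proof.* Every user has the coefficient $a=\eta\kappa/p^*$, and $\Gamma=na$. By Result I in the Appendix, stability forces $a<\pi/2$. Conversely, for each $a<\pi/2$, Result III supplies a stable extension for all large $n$. ∎

If the $n$ users all had delay $1$, stability would require $a<\pi/(2n)$. With suitable delays, each can have almost the coefficient that would be allowed to the fastest user alone.

### 3.2 TCP fairness

**Theorem 2.** *Every TCP fair system has a stable extension with $n$ users, for every sufficiently large $n$. Moreover, $n^{1-o(1)}\le G(n)\le cn$, where $c$ is absolute.*

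*Proof.* Here $a(\tau)=g/\tau$ for a constant $g$. Result III gives the extension and the lower bound.

For the upper bound, we may assume that $A$ is large. Result II(b) gives $g\le c\log A$ and $\overline T\ge\frac15\log A$. Since $A\overline T=gn$, we obtain $\Gamma=A\le5cn$. ∎

### 3.3 Delay dual

**Theorem 3.** *Every Delay dual system has a stable extension with $n$ users, for every sufficiently large $n$.*

*Proof.* The function $a(\tau)$ tends to zero and has bounded derivatives on $[1,\infty)$, so Result III applies. ∎

For all three algorithms, stable extensions may have to be large. Fix the function $a$, and suppose that $\ell$ users have the shortest delay. Result II(b) gives $\ell a(1)\le c\log(1+n\sup a)$, so $n$ must grow exponentially with $\ell$.

## 4. Hopf bifurcation thresholds

Every system is stable for small $\eta$ [5]. As $\eta$ increases, stability is first lost when a pair of non-zero roots reaches the imaginary axis. We call the corresponding value of $\Gamma$ the *first Hopf threshold*. Let $H(n)$ be its supremum over all systems with $n$ users, so that $H(n)\le G(n)$.

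For lower bounds, we use the following criterion:

$$\text{for every real }\omega,\qquad \operatorname{Re}K(i\omega)>0\quad\text{or}\quad|K(i\omega)|<|\omega|. \tag{2}$$

If (2) holds, then $\lambda+sK(\lambda)$ has no imaginary zero for any $s\in(0,1]$. By continuity of the roots, the system is stable at the given gain and at all smaller gains.

For integer delays, $K(\lambda)=P(e^{-\lambda})$ for a real polynomial $P$, and (2) follows from

$$\operatorname{Re}P(e^{i\theta})>0\ \ (|\theta|\le1),\qquad |P(e^{i\theta})|<1\ \ (1\le|\theta|\le\pi). \tag{3}$$

We also note that, for a finite sequence $x_1\ge x_2\ge\dots\ge0$, summation by parts gives

$$\Big|\sum_kx_ke^{ik\theta}\Big|\le\frac{x_1}{|\sin(\theta/2)|}\le2.1\,x_1\qquad(1\le|\theta|\le\pi). \tag{4}$$

### 4.1 Proportional fairness

*Example.* Three users already exceed the two-user limit. With delays $1,1,3$, a root $i\omega$ with $\omega>0$ requires

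$$\cos\omega\,(4\cos^2\omega-1)=0,\qquad a(2\sin\omega+\sin3\omega)=\omega .$$

The smallest positive $a$ occurs at $\omega=\pi/3$. The first Hopf threshold is therefore $3a=\pi/\sqrt3>\pi/2$.

**Theorem 4.** *For Proportional fairness and all large $n$, $\ cn/\log^3n\le H(n)\le\pi n/2$, where $c>0$ is absolute.*

*Proof.* The upper bound follows from Theorem 1. For the lower bound, we use a theorem of Belov and Konyagin [11]. It gives an absolute constant $c_0$ with the following property. For every $N\ge3$, there are integers $n_1\ge\dots\ge n_N\ge0$, with sum $N$, such that

$$c_0\log^3N+\sum_kn_k\cos k\theta\ge0\quad\text{for all }\theta .$$

Take $J=\lceil2c_0\log^3n\rceil$ and $N=n-J$. No cosine coefficient of a non-negative polynomial exceeds twice its constant term, so $n_1\le J$.

Place $n_k$ users at delay $k$ and $J$ further users at delay $1$, and let $a=1/(4J)$. Then

$$P(z)=\frac1{4J}\Big(Jz+\sum_kn_kz^k\Big).$$

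Condition (3) follows from $\cos1>1/2$ and (4). Hence $H(n)\ge n/(4J)$. ∎

### 4.2 TCP fairness

**Theorem 5.** *For TCP fairness and all large $n$, $\ c\sqrt n\le H(n)\le11\sqrt n$, where $c>0$ is absolute.*

*Proof.* Write $a(\tau)=g/\tau$. Below the first Hopf threshold, Result II(a) gives $g\le11$ and $A\le4e\overline T$. Thus

$$A^2\le4eA\overline T=4egn\le121n.$$

For the lower bound, let $g=1/100$, let $R$ be a positive integer, and set

$$P_0(z)=\frac z2+\frac18\sum_{k=1}^R\Big(1-\frac kR\Big)z^k .$$

By positivity of the Fejér kernel, $\operatorname{Re}P_0(e^{i\theta})\ge\frac12\cos1-\frac1{16}>0.2$ for $|\theta|\le1$. By (4), $|P_0|<0.8$ on the rest of the unit circle.

Choose independent non-negative random integers $n_k$, with means $x_k=k(1-k/R)/(8g)$ and with $|n_k-x_k|\le1$. Place $n_k$ users at delay $k$, and 50 more at delay $1$. Then $P=P_0+W$, where

$$W(z)=g\sum_k\frac{n_k-x_k}{k}z^k.$$

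Let $W_j$ contain the terms with $2^j\le k<2^{j+1}$. Independence gives $\mathbb E|W_j(z)|^4\le3g^44^{-j}$ on the unit circle. Since $W_j^2$ has fewer than $2^{j+1}$ terms, Cauchy–Schwarz and Parseval's identity give $\mathbb E\sup|W_j|^4\le6g^42^{-j}$. Therefore

$$\mathbb E\sup|W|\le\frac{6^{1/4}g}{1-2^{-1/4}}<0.1 .$$

Some outcome thus satisfies both parts of (3) with margin $0.1$. It has $O(R^2)$ users and $\Gamma=P(1)\ge(R-1)/16$.

Take $R=\lfloor c'\sqrt n\rfloor$ with $c'$ small. Bring the number of users up to $n$ using delays so long that the added coefficients sum to less than $0.05$. Condition (2) still holds. ∎

Theorems 2 and 5 show that a TCP fair system can be stable at a gain $n^{1/2-o(1)}$ times its first Hopf threshold.

### 4.3 Delay dual

**Theorem 6.** *For the Delay dual, $H(n)=G(n)=\infty$ for every $n\ge2$.*

*Proof.* Let $\tau_1=1$ and $\tau_2=\dots=\tau_n=T$. Choose the parameters so that $\alpha_sp^*=\frac12\log T$ and $\eta\kappa\alpha_sD_{\max}=\frac12\sqrt T$. Then $a_1=\frac12$, and $a_r\sim1/(2\sqrt T)$ for $r\ge2$. Condition (2) holds for large $T$, while $\Gamma=\sum_ra_r\tau_r\to\infty$. ∎

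**Table 2.** Largest normalized gains with $n$ users.

| Algorithm | First Hopf threshold $H(n)$ | Any stable gain $G(n)$ |
|---|---|---|
| Proportional fairness | between $cn/\log^3n$ and $\pi n/2$ | $(\pi/2-o(1))\,n$ |
| TCP fairness | $\Theta(\sqrt n)$ | between $n^{1-o(1)}$ and $cn$ |
| Delay dual, $n\ge2$ | $\infty$ | $\infty$ |

## 5. Contributions

We determined the largest stable gain for Proportional fairness asymptotically, including its constant, and found the growth exponents of the other finite entries in Table 2. The first Hopf threshold separates the three notions of fairness at the linear level. We also characterized the systems that can be stabilized by admitting more users at an unchanged price and shortest delay.

Two gaps remain: a factor $\log^3n$ in Theorem 4, and a factor $n^{o(1)}$ in Theorem 2. The examples use specially chosen delays, and we make no claim about their basins of attraction or the type of their bifurcations.

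## Appendix

We consider $\Delta(\lambda)=\lambda+\sum_ra_re^{-\lambda\tau_r}$, with $a_r>0$ and $\tau_{\min}=1$. A hat denotes the Laplace transform. Functions on $[0,\infty)$ are extended by zero, and are identified with the measures of which they are densities.

### Necessary conditions

**Result I.** *If $\Delta$ is stable and $\tau_n$ is the longest delay, then $a_n<\pi/2$.*

*Proof.* We compare $\Delta$ with its reversal, as in the Schur–Cohn test for polynomials. Let $f(t)=\frac\pi2\cos\frac{\pi t}2$ on $[0,1]$, and $f=0$ elsewhere. With zero initial history, solve

$$\dot u(t)+\sum_ra_ru(t-\tau_r)=f(t).$$

Then $u(t)=\sin\frac{\pi t}2$ on $[0,1]$, and both $u$ and $\dot u$ decay exponentially. Set

$$y(t)=\sum_ra_ru(t-\tau_n+\tau_r)-\dot u(t-\tau_n).$$

Its transform is $\hat y(\lambda)=e^{-\lambda\tau_n}\Delta(-\lambda)\hat f(\lambda)/\Delta(\lambda)$. Thus $|\hat y|=|\hat f|$ on the imaginary axis, and $\int y^2=\int f^2=\pi^2/8$.

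On $[0,1)$, the derivative term in $y$ vanishes and the other terms are non-negative. Hence $y\ge a_nu$ there, which gives $a_n^2/2\le\pi^2/8$. The inequality is strict because stability persists when $a_n$ is slightly increased. ∎

**Result II.** *Let $A_1$ be the sum of the coefficients with $\tau_r=1$.*

*(a) If $\lambda+sK(\lambda)$ is stable for all $s\in(0,1]$, then $A_1\le11$ and $A\le4e\overline T$.*

*(b) If $\Delta$ is stable, then $A_1\le c\log(1+A)$ and $Ae^{-3\overline T}\le3(1+A)^{1/3}$, where $c$ is absolute.*

*Proof.* Let $L=K/\lambda$. For $\sigma>0$ we have $K(\sigma)\ge A_1e^{-\sigma}$, and Jensen's inequality gives $K(\sigma)\ge Ae^{-\sigma\overline T}$.

We use the following form of the Phragmén–Lindelöf principle. Suppose that $Q$ is analytic in $\operatorname{Re}\lambda>0$, that $|Q|\le1$, and that $Q=O(e^{-\operatorname{Re}\lambda})$ as $\operatorname{Re}\lambda\to\infty$. Then $e^\lambda Q$ is bounded, and so $|Q(\lambda)|\le e^{-\operatorname{Re}\lambda}$.

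(a) In the right half-plane, $L$ omits $(-\infty,-1]$. The principle therefore applies to $Q=(\sqrt{1+L}-1)/(\sqrt{1+L}+1)$. Since $L=4Q/(1-Q)^2$,

$$K(\sigma)\le\frac{4\sigma e^{-\sigma}}{(1-e^{-\sigma})^2}\le\frac4\sigma .$$

Take $\sigma=1$ in the first bound and $\sigma=1/\overline T$ in the second.

(b) Let $\Lambda=\log(1+L)$ be the branch on the right half-plane that vanishes at infinity, and put $M=\log(1+A)$. Then $\operatorname{Re}\Lambda\le M$ for $\operatorname{Re}\lambda\ge1$. Applying the principle to $Q(\lambda)=\Lambda(1+\lambda)/(2M-\Lambda(1+\lambda))$ gives

$$|\Lambda(\lambda)|\le\frac{2M}{e^2-1}\le\frac M3\qquad(\operatorname{Re}\lambda\ge3).$$

At $\lambda=3$, this proves the second claim.

Since $\Lambda=O(1/|\lambda|)$, the Paley–Wiener theorem gives $\Lambda=\hat\psi$ with $e^{-3t}\psi$ square integrable. Far to the right we have $\Lambda=L-L^2/2+\cdots$. Only the first term contributes before time $2$, so $\psi(t)=\sum_{\tau_r\le t}a_r\ge A_1$ on $(1,2)$.

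Fix a smooth probability density $\chi$ supported in $(1,2)$. By Parseval's identity,

$$A_1\le\int\psi\chi\le\frac M{6\pi}\int|\hat\chi(-3-i\omega)|\,d\omega=cM.\qquad∎$$

### The construction

**Result III.** *Let $a:[1,\infty)\to(0,\infty)$ be $C^2$, with $a,a',a''$ bounded. Suppose that either*

*(i) $a$ is a constant smaller than $\pi/2$, or*

*(ii) $a(\tau)\to0$ as $\tau\to\infty$.*

*Given $\tau_1,\dots,\tau_\ell\ge1$ and any sufficiently large $n$, there are $\tau_{\ell+1},\dots,\tau_n\ge1$ for which $\lambda+\sum_{r=1}^na(\tau_r)e^{-\lambda\tau_r}$ is stable. If $a(\tau)=g/\tau$ and $\varepsilon>0$, one can also arrange that $A\ge n^{1-\varepsilon}$ for all large $n$.*

The short delays will define a zero-free function $D$. The long delays, read backwards from the longest, will define a function $N$ with $|N|<|D|$. We join the two by Rouché's theorem, as in Schur's recursion.

The difficulty is that each user has a prescribed coefficient, so densities must be rounded to atoms of prescribed size. We let later delays compensate for earlier rounding errors, an idea borrowed from sigma–delta quantization [12].

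For a bounded, compactly supported function $v$ on $[0,\infty)$, write

$$[v]=\sup_{t\ge0,\ \omega\in\mathbb R}\Big|\int_0^tv(s)e^{-i\omega s}ds\Big| .$$

By the maximum principle, $|\hat v|\le[v]$ for $\operatorname{Re}\lambda\ge0$.

**Lemma A.1 (rounding).** *Let $a$ be as in Result III, and let $I=[s,s']\subset[1,\infty)$ have length at most $1$. Let $\rho\ge0$ be bounded, with $\int_I\rho/a$ a positive integer. Suppose that $\int_J\rho/a>1$ for every subinterval $J$ of length $h$. Then there are points $s_i\in I$, $\int_I\rho/a$ in number, a real number $\zeta$, and a bounded function $v$ supported in $[s,s'+1]$, such that*

$$v'=\sum_ia(s_i)\delta_{s_i}-\rho1_I-\zeta1_{[s',s'+1]},\qquad [v]+|\zeta|\le ch^{1/4}.$$

*The constant depends only on the bounds for $a,a',a''$.*

*Proof.* We use stratified sampling. Cut $I$ into intervals $I_i$ with $\int_{I_i}\rho/a=1$. Their lengths satisfy $\sum|I_i|^2\le h$. Choose the points $s_i\in I_i$ independently, with density $\rho/a$, and put

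$$f_i(t)=1_{I_i}(t)\big(1_{\{s_i\le t\}}-\mathbb P(s_i\le t)\big),\qquad f=\sum_if_i .$$

Then $|f|\le1$. The variables $\hat f_i(i\omega)$ are independent, centred and bounded by $|I_i|$. Expanding the fourth moment gives

$$\mathbb E|\hat f(i\omega)|^4\le3h\,\mathbb E|\hat f(i\omega)|^2.$$

By Plancherel's theorem, some outcome has $\int|\hat f(i\omega)|^4d\omega\le6\pi h$. Fix that outcome.

For any interval $J\subset I$, we have $|\hat1_J(i\omega)|\le\min(1,2/|\omega|)$, which lies in $L^{4/3}$. Parseval's identity and Hölder's inequality then give $[f]\le ch^{1/4}$.

On $I$, define

$$v(t)=\sum_{s_i\le t}a(s_i)-\int_s^t\rho=a(t)f(t)-\int_s^ta'f .$$

Put $\zeta=v(s')$, and let $v$ return linearly to zero on $[s',s'+1]$. Integration by parts gives $[af]+[a'f]\le c[f]$. Since $f(s')=0$, the stated bounds follow. ∎

The next lemma is the only place where the constant $\pi/2$ enters the construction.

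**Lemma A.2.** *Let $0<a_0<\pi/2$. There are $\theta,\beta>0$ and a smooth, compactly supported function $b$ on $[0,\infty)$ such that*

$$b=a_0\ \text{ on }[0,1+\theta],\qquad\sup_{\operatorname{Re}\lambda\ge0}|\hat b|<1,\qquad\int_0^tb\ge\beta\min(t,1)\quad(t\ge0).$$

*Proof.* Consider

$$B(\lambda)=\frac{\frac\pi2-\lambda e^{-\lambda}}{\lambda+\frac\pi2e^{-\lambda}}=-e^{-\lambda}+\frac{\frac\pi2(1+e^{-2\lambda})}{\lambda+\frac\pi2e^{-\lambda}} .$$

The denominator has simple zeros at $\pm i\pi/2$, and its other zeros have negative real part [9]. The two imaginary zeros cancel against the numerator. Hence the last fraction is analytic and $O(1/(1+|\lambda|))$ in a half-plane $\operatorname{Re}\lambda\ge-c$.

By the Paley–Wiener theorem, $B=\hat\nu$ for a finite real measure $\nu$. On the imaginary axis $|B|=1$, so $|B|\le1$ to its right. Expansion in powers of $e^{-\lambda}$ shows that $\nu$ has density $\pi/2$ on $[0,1)$.

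Let $w(t)=\frac\pi2\sin\frac{\pi t}2$ on $[0,1]$, and $w=0$ elsewhere. Direct integration gives

$$\hat w=\frac{\frac\pi2\left(\frac\pi2-\lambda e^{-\lambda}\right)}{\lambda^2+\pi^2/4},\qquad\text{so that}\qquad\frac{B(\lambda)}\lambda=\frac2\pi\,\frac{\hat w}{1-\hat w}.$$

Thus $\nu([0,t])=\frac2\pi\sum_{j\ge1}w^{*j}(t)$ almost everywhere. For $j\ge2$, the function $w^{*j}$ is continuous and positive on $(0,j)$. Also, $\nu([0,t])\to B(0)=1$. It follows that $\nu([0,t])$ has a positive lower bound for $t\ge1/3$.

Choose $\theta\in(0,1/2]$ with $\xi=2a_0(1+\theta)/\pi<1$. The measure with transform $\xi B((1+\theta)\lambda)$ has density $a_0$ on $[0,1+\theta)$. We obtain $b$ from it in three operations:

1. Restrict the measure to a long initial interval.
2. Convolve it with a smooth probability density supported in $[0,\theta']$, where $\theta'\le1/2$.
3. Raise the result to $a_0$ on $[0,\theta']$.

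Then $|\hat b|$ is at most $\xi+a_0\theta'$ plus the total variation discarded, and this can be made smaller than $1$. For $t\ge1$, the integral $\int_0^tb$ is at least $\xi$ times an average of values $\nu([0,s])$ with $s\ge1/3$. For $t\le1$, it equals $a_0t$. ∎

**Lemma A.3.** *For each integer $q\ge31$, there is a non-decreasing function $k$, vanishing on $[0,1)$, such that*

$$k(t)\ge cqt^8,\qquad c_qt^q\le k(t)\le c_q't^q\qquad(t\ge1),$$

$$|\lambda+\hat k(\lambda)|\ge c_q(1+|\lambda|)\qquad(\operatorname{Re}\lambda>0).$$

*Here $c>0$ is absolute, and $c_q,c_q'>0$ depend only on $q$.*

*Proof.* Let $\varphi(0)=0$. Let $\varphi'$ equal $1/16$ on $[1,3]$, $(4-t)/16$ on $[3,4]$, and zero elsewhere. For $\operatorname{Re}\lambda>0$,

$$\operatorname{Re}\frac{e^{-\lambda s}}\lambda=\operatorname{Re}\frac1\lambda-\operatorname{Re}\int_0^se^{-\lambda u}du\ge-s .$$

Hence $\operatorname{Re}\hat\varphi\ge-\int s\varphi'(s)\,ds>-1/2$. Define

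$$k=\sum_{j=1}^{q+2}\binom{q+2}j\varphi'*\varphi^{*(j-1)},\qquad\text{so that}\qquad\lambda+\hat k=\lambda(1+\hat\varphi)^{q+2}.$$

The last expression has modulus at least $2^{-q-2}|\lambda|$, and it has a pole at $0$. This proves the final estimate.

The terms with $j\ge2$ are non-decreasing. The first term decreases only on $[3,4]$, where its slope is $-(q+2)/16$. There the second term has slope at least $\binom{q+2}2/256\ge(q+2)/16$. So $k$ is non-decreasing, and $k\ge q/16$ on $[1,\infty)$.

For $j\ge2$, we have $\varphi'*\varphi^{*(j-1)}(t)\sim\varphi(\infty)^jt^{j-2}/(j-2)!$ as $t\to\infty$. The terms $j=10$ and $j=q+2$ give the remaining estimates. ∎

**Proof of Result III.**

*Step 1: the two ends.* Let $a_0=a$ in case (i), and $a_0=1$ in case (ii). Take $b_2$ from Lemma A.2, and write $\sup|\hat b_2|=1-4d$, with $d>0$.

Let $\chi$ equal $1$ on $[0,1]$, $2-t$ on $[1,2]$, and zero elsewhere. Put

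$$b_1(t)=\sum_{r\le\ell}a(\tau_r)\,\chi\big((t-\tau_r)/\theta\big),\qquad\gamma_1=\delta_0+b_1,\qquad\gamma_2=b_2 .$$

After decreasing $\theta\le1/2$ and $\beta$, we have $\int b_1\le d$ and $\gamma_i([0,t])\ge\beta\min(t,1)$ for $i=1,2$.

The atoms of the distributional derivative $b_1'$ are the given users, $a(\tau_r)\delta_{\tau_r}$. The only atom of $b_2'$ is $a_0\delta_0$. In both cases, the remaining part $\dot b_i$ is a bounded function that vanishes before $1+\theta$.

*Step 2: rounding with compensation.* Let $k$ be as in Lemma A.3, with $q$ large. We treat $i=1$ with the weight function $a$, and $i=2$ with the constant weight $a_0$. We drop the index $i$ and write $a$ for either weight. Until $q$ is fixed, the constants $c,c'$ do not depend on $q$ or on the stage $j$.

Start with $t_0=1$. Suppose that $t_0,\dots,t_j$ have been chosen, with gaps in $[1/2,1]$, together with $v_l,\zeta_l$ for $l<j$, and that

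$$\sum_{l<j}\big([v_l]+|\zeta_l|\big)\le\min(d,\beta/2). \tag{5}$$

Set $V=\sum_{l<j}v_l$, which vanishes before $1$, and

$$\rho^{(j)}=k*(\gamma+V)+\dot b-\sum_{l<j}\zeta_l1_{[t_{l+1},\,t_{l+1}+1]} .$$

By (5), $(\gamma+V)([0,t])\ge\frac\beta2\min(t,1)$. Since $k$ is non-decreasing,

$$k*(\gamma+V)(t)=\int_{[1,t]}(\gamma+V)([0,t-s])\,dk(s)\ge\frac\beta2\int_{t-1}^tk .$$

The same formula gives the upper bound $c'k(t)$. The other terms of $\rho^{(j)}$ are uniformly bounded and vanish before $1+\theta$. For large $q$, therefore,

$$c'k(t)\ge\rho^{(j)}(t)\ge\frac\beta4\int_{t-1}^tk\ge cq\min(t-1,1)\,t^8\qquad(t\ge1). \tag{6}$$

We can thus choose $t_{j+1}\in[t_j+\frac12,t_j+1]$ so that $\int_{t_j}^{t_{j+1}}\rho^{(j)}/a$ is an integer. Apply Lemma A.1 on this interval to obtain $v_j$ and $\zeta_j$.

By (6), we may take $h_0=c'q^{-1/2}$, and $h_j=c'q^{-1}t_j^{-8}$ for $j\ge1$. Since $t_j\ge1+j/2$, we have $\sum_jh_j^{1/4}\le c'q^{-1/8}$. So (5) persists at every stage if $q$ is large enough. Fix such a $q$.

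Now consider the measure

$$\mathsf m=b'+V'+k*(\gamma+V).$$

Because $k$ vanishes before $1$, stage $l$ and all later stages leave $\rho^{(l)}$ unchanged before $t_{l+1}$. On $[t_l,t_{l+1}]$, the term $v_l'$ therefore cancels this density exactly and replaces it by atoms. After $j$ stages, $\mathsf m$ consists of finitely many atoms of the prescribed weights, together with the density $\rho^{(j)}$ on $(t_j,\infty)$.

Let $T>\max(3,\tau_1,\dots,\tau_\ell)$ be a number to be fixed in Step 4. Stop the two constructions at times $T_1,T_2\ge T$. We obtain measures

$$\mathsf m_i=\alpha_i+\rho_i1_{(T_i,\infty)}\qquad(i=1,2),$$

where $\alpha_i$ is atomic, and $\alpha_1$ includes the given users. Define

$$D=\lambda+\hat{\mathsf m}_1=(\lambda+\hat k)(1+\hat b_1+\hat V_1),\qquad N=\hat{\mathsf m}_2=(\lambda+\hat k)(\hat b_2+\hat V_2).$$

The last factors have moduli at least $1-2d$ and at most $1-3d$, respectively. By Lemma A.3, there is $\mu>0$ such that

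$$|D(\lambda)|-|N(\lambda)|\ge\mu(1+|\lambda|)\qquad(\operatorname{Re}\lambda>0). \tag{7}$$

Also, (6) gives $ct^q\le\rho_i(t)\le c't^q$ for $t\ge2$. From here on, $\mu,c,c'$ may depend on $q$, but they do not depend on $T$.

*Step 3: joining the ends.* For large $R$, let $\sigma=(q+2)(\log R)/R$ and $I_R=[T_1,R-T_2]$. Let $\check\alpha_2$ be the image of $\alpha_2$ under $t\mapsto R-t$. Define

$$\varrho(t)=\rho_1(t)e^{-\sigma t}+\rho_2(R-t)e^{-\sigma(R-t)},\qquad M_R=\alpha_1+\check\alpha_2+\varrho1_{I_R}.$$

With $T$ fixed and $R\to\infty$, we have, uniformly in $\omega$,

$$i\omega+\hat M_R(i\omega)=D(\sigma+i\omega)+e^{-i\omega R}N(\sigma-i\omega)+o(1). \tag{8}$$

Indeed, the term $\sigma$ and the damping of the finitely many atoms contribute $O(\sigma)$. The omitted tails contribute at most

$$c'\int_{R-\max(T_1,T_2)}^\infty t^qe^{-\sigma t}dt=O\big(R^qe^{-\sigma R}/\sigma\big)=o(1).$$

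We also need $\varrho$ to be large throughout $I_R$. Let $R\ge16$ and $3\le t\le R/2$. Since $t/\log t$ is increasing, $t(\log R)/R\le\frac23\log t$. Hence $t^qe^{-\sigma t}\ge t^{(q-4)/3}\ge t^8$, and so

$$\varrho(t)\ge c\min(t,R-t)^8\qquad(t\in I_R). \tag{9}$$

*Step 4: rounding the middle.* The quantity $Z(R)=\int_{I_R}\varrho/a$ is continuous and tends to infinity. It therefore takes every large integer value, at values of $R$ that tend to infinity with that integer. Take such an $R$.

If $T$ is large, (9) lets us cut $I_R$ into intervals on each of which $\int\varrho/a$ is an integer. All have length at most $1$, and all but the last have length at least $1/2$. Apply Lemma A.1 to each, with $h=c'\min(t,R-t)^{-8}$, where $t$ is its left endpoint.

This replaces $\varrho1_{I_R}$ by exactly $Z(R)$ users. It changes $\hat M_R(i\omega)$ by at most

$$\sum\big(|\omega|[v]+|\zeta|\big)\le\frac{c'}T(1+|\omega|).$$

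The constant is independent of $T$ and $R$. Fix $T$ so that $c'/T\le\mu/2$.

In case (i), every atom now has weight $a$. In case (ii), replace each unit atom of $\check\alpha_2$, at a point $s$, by $\lfloor1/a(s)\rfloor$ users with delay $s$. The number of these atoms is fixed, so the further error is $o(1)$ as $R\to\infty$.

Let $\Delta$ be the characteristic function of the resulting system. Since $\mathsf m_2$ is real, $|N(\sigma-i\omega)|=|N(\sigma+i\omega)|$. For large $R$, (7) and (8) give

$$|\Delta(i\omega)-D(\sigma+i\omega)|\le|N(\sigma+i\omega)|+\tfrac\mu2(1+|\omega|)+o(1)<|D(\sigma+i\omega)| .$$

Both $\Delta(\lambda)$ and $D(\sigma+\lambda)$ are analytic and equal to $\lambda+O(1)$ in $\operatorname{Re}\lambda\ge0$. The latter has no zeros there, by (7). Rouché's theorem on large half-discs shows that $\Delta$ is stable.

*Step 5: counting users.* In case (i), the number of users is $Z(R)$ plus a fixed integer, so every large $n$ occurs.

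In case (ii), any prescribed number of users can be added to a stable system. Give them delays so long that their coefficients sum to less than $\inf_\omega|\Delta(i\omega)|$, and apply Rouché's theorem again.

Finally, let $a(\tau)=g/\tau$. For large $R$,

$$A=\int_{I_R}\varrho+O(1),\qquad\int_{I_R}\varrho\ge c\sigma^{-q-1}\ge R^q,\qquad\int_{I_R}\varrho\le gZ(R)\le R\int_{I_R}\varrho .$$

Thus $Z(R)\le c'A^{1+1/q}$. The other users number $O(R)$, which is $o(Z(R))$. Choose $Z(R)=\lfloor n/2\rfloor$, and add users with long delays to reach $n$. Then $A\ge cn^{q/(q+1)}$. Since $q$ can be taken arbitrarily large, this proves the last claim. ∎
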